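\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}

\title{A Two-Step Proof of Asymptotic Normality for Relative Error-Based
Evaluation of Heterogeneous Treatment Effect Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two estimators of heterogeneous treatment effects (HTEs) can be compared through their relative error, the difference of their mean squared errors. Guo, Li, Tian and Wu proposed an estimator of this quantity that is asymptotically normal under a correct propensity score model, whether or not the outcome models are correct. Their proof expands the estimator in three blocks of nuisance parameters and verifies a moment condition for each block. In this article, we prove the same theorem with one derivative and one conditional expectation. The mean value theorem replaces the fitted propensity score by the true one. What remains is affine in the outcome coefficients and unbiased at each of their values, and this gives the normal limit. The argument also shows that the rate assumption on the outcome coefficients can be dropped when they solve their weighted least squares equations, exactly or approximately.
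\end{abstract}

\section{Introduction}

Choosing between HTE estimators is difficult because no test sample records the true effects. \citet{Gao} addressed this by estimating the relative error of two candidates with an augmented inverse probability weighted (AIPW) score. \citet{Guo} fitted the outcome models in that score with a specially weighted least squares loss. Their main theorem states that the resulting estimator is $\sqrt n$-consistent and asymptotically normal if the propensity score model is correct and all nuisance coefficients approach their limits faster than $n^{-1/4}$. The outcome models may be wrong.

Their proof is elementary, but it treats the propensity coefficients and the two sets of outcome coefficients alike. Each set contributes a gradient, a mean-zero calculation and a central limit argument, and the mean of the limiting estimator is then computed separately. We show that this last computation, carried out at arbitrary outcome coefficients, already accounts for the estimation of those coefficients. Only the propensity coefficients require any calculus.

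The devices we combine have earlier sources. Choosing the outcome loss so that its normal equations cancel the derivative in the propensity coefficients goes back to \citet{KH} and \citet{VV}. Replacing the propensity score first, with the fitted outcome model held fixed, appears in \citet{BWZ}, the argument closest to ours. The unbiasedness of AIPW for every outcome model is classical \citep{RRZ}, as is the fact that control variate coefficients need only be estimated consistently \citep{GS}. Our proof invokes no result from these papers. We make the following contributions.
\begin{itemize}
\item We prove Theorem 1 of \citet{Guo} in two short steps, with the same rates and the same limit. Two of their three gradients and two of their three moment conditions never have to be written down.
\item By changing one line, we replace the rate assumption on the outcome coefficients by consistency and a bound on the gradient of the training loss. The bound is automatic for an exact fit.
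\item We state the integrability that the original proof uses tacitly, and show by an example that the rate assumptions cannot substitute for it.
\end{itemize}

\section{Preliminaries}

\subsection{Problem Setting}

The test sample consists of $n$ independent copies $Z_i$ of $Z=(A,X,Y)$. Here $X$ is a vector of covariates, $A\in\{0,1\}$ is the treatment, and $Y=Y(A)$ for integrable potential outcomes $Y(0),Y(1)$. Write
\[
e(X)=\P(A=1\mid X),\quad \mu_a(X)=\E[Y\mid X,A=a],\quad \tau(X)=\E[Y(1)-Y(0)\mid X].
\]
Sample averages are denoted by $\P_n$, and $\|\cdot\|$ is the Euclidean norm.

\begin{assumption}[Strong ignorability]\label{as}
$(Y(0),Y(1))$ is independent of $A$ given $X$, and $0<e(X)<1$.
\end{assumption}

Assumption \ref{as} gives $\tau=\mu_1-\mu_0$. The candidates $\hat\tau_1,\hat\tau_2$ are trained on independent data and are regarded as fixed functions. With $\hat\tau_1(X)$, $\hat\tau_2(X)$ and $\tau(X)$ square integrable, the relative error is
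\[
\delta=\E[(\hat\tau_1(X)-\tau(X))^2]-\E[(\hat\tau_2(X)-\tau(X))^2]=\E[Q-2D\tau(X)],
\]
where $D=\hat\tau_1(X)-\hat\tau_2(X)$ and $Q=\hat\tau_1^2(X)-\hat\tau_2^2(X)$.

\subsection{The Relative Error Estimator}\label{sec:est}

{\bf Working Models.} Let $\Phi=\Phi(X)\in\mathbb R^m$ be a representation of the covariates. It is a fixed function, as in the proof of \citet{Guo}. The propensity score is modeled by $e_\gamma=\{1+\exp(-\Phi^\top\gamma)\}^{-1}$, and $\mu_a(X)$ by $\Phi^\top\beta_a$. Put $\beta=(\beta_0,\beta_1)\in\mathbb R^{2m}$ and $\theta=(\gamma,\beta)$. The score is
\begin{equation}\label{eq:phi}
\varphi(Z;\gamma,\beta)=Q-2D\left\{\Phi^\top(\beta_1-\beta_0)+\frac{A(Y-\Phi^\top\beta_1)}{e_\gamma}-\frac{(1-A)(Y-\Phi^\top\beta_0)}{1-e_\gamma}\right\}.
\end{equation}
The estimator of $\delta$ is $\check\delta=\P_n\varphi(Z;\check\theta)$, where $\check\theta=(\check\gamma,\check\beta)$ may be fitted on the test sample itself. Its probability limit is $\bar\theta=(\bar\gamma,\bar\beta)$. As in \citet{Guo}, correct specification of the propensity score model means that $e_{\bar\gamma}=e(X)$.

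\medskip\noindent
{\bf Weighted Least Squares.} Define
\[
S=2A-1,\qquad w_\gamma=\exp(-S\Phi^\top\gamma),\qquad r_\beta=Y-\Phi^\top\beta_A .
\]
Thus $w_\gamma$ is $(1-e_\gamma)/e_\gamma$ for a treated unit and $e_\gamma/(1-e_\gamma)$ for a control. The outcome loss of \citet{Guo} is
$\mathcal L_{\rm wls}(\beta;\gamma)=\P_n[Dw_\gamma r_\beta^2]$,
and they define $\bar\beta$ as the minimizer of $\E[\mathcal L_{\rm wls}(\beta;\bar\gamma)]$. Adding the normal equations for $\beta_0$ and $\beta_1$ gives
\begin{equation}\label{eq:normal}
\E[g(Z;\bar\theta)]=0,\qquad\text{where}\quad g(Z;\gamma,\beta)=Dw_\gamma r_\beta\Phi .
\end{equation}
We use the definition of $\bar\beta$ only through Eq.~\eqref{eq:normal}. Any stationary point of the expected loss is therefore allowed. This is useful because $D$ can be negative, in which case a minimizer need not exist.

\section{Motivation}

This section reviews the existing arguments and identifies the part that can be avoided.

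\medskip\noindent
{\bf Joint Expansion.} \citet{Guo} start from
\[
\check\delta-\P_n\varphi(Z;\bar\theta)=\Delta_\gamma^\top(\check\gamma-\bar\gamma)+\Delta_{\beta_0}^\top(\check\beta_0-\bar\beta_0)+\Delta_{\beta_1}^\top(\check\beta_1-\bar\beta_1)+R_n,
\]
with a Taylor remainder $R_n$ taken to be of quadratic order. They compute the three sample gradients, show that each is centered, and apply the central limit theorem to each. They then prove that $\varphi(Z;\bar\theta)$ has mean $\delta$ and apply that theorem once more. For a counterfactual mean, \citet[Proposition 1]{AV} also expand in all coefficients, but about the fitted values. They control the gradients through the penalized estimating equations for both models.

\medskip\noindent
{\bf Sequential Replacement.} \citet[Section 3.1]{Tan} replaces the outcome coefficients while the propensity score stays at its fitted value. This calls for a bound on the covariate imbalance under the fitted weights. \citet[Section 2.1]{BWZ} also use the opposite order, with a correct linear outcome model and cross-fitting. Both papers study particular penalized estimators of average effects in high dimensions.

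\medskip\noindent
{\bf Motivation.} Can the outcome coefficients be handled without balance equations, sample splitting or a correct outcome model? Once the true propensity score is in place, they can. At that point every fixed $\beta$ gives an unbiased estimator of $\delta$, and finitely many of these estimators determine all the others.

\section{Proposed Proof}

\subsection{Basic Idea}

The proof follows the path $(\check\gamma,\check\beta)\to(\bar\gamma,\check\beta)\to(\bar\gamma,\bar\beta)$ and uses one identity for each move.

{\bf First}, $1+w_\gamma$ is the reciprocal of the modeled probability of the treatment received. Eq.~\eqref{eq:phi} therefore reads
$\varphi=Q-2D\{\Phi^\top(\beta_1-\beta_0)+S(1+w_\gamma)r_\beta\}$.
Since $\nabla_\gamma w_\gamma=-Sw_\gamma\Phi$ and $S^2=1$,
\begin{equation}\label{eq:grad}
\nabla_\gamma\varphi=2g .
\end{equation}
The slope along the first move is thus the function in the normal equations, whose average is small near $\bar\theta$.

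{\bf Second}, suppose that $e_{\bar\gamma}=e(X)$. At $\gamma=\bar\gamma$, the two fractions in Eq.~\eqref{eq:phi} have conditional means $\mu_1(X)-\Phi^\top\beta_1$ and $\mu_0(X)-\Phi^\top\beta_0$ given $X$. The coefficients cancel, leaving
\begin{equation}\label{eq:unb}
\E[\varphi(Z;\bar\gamma,\beta)\mid X]=Q-2D\tau(X)\qquad\text{for every }\beta .
\end{equation}
Hence the estimation error is $O_\P(n^{-1/2})$ at every fixed $\beta$. It is also affine in $\beta$, so moving $\beta$ by $o_\P(1)$ changes it by $o_\P(n^{-1/2})$.

\subsection{Theoretical Analysis}

\citet{Guo} leave their integrability requirements implicit. We record them here.

\begin{condition}\label{cond}
(i) $g(Z;\bar\theta)$ is square integrable, and so is $\varphi(Z;\bar\gamma,\beta)$ for each $\beta$.
(ii) There are a ball $B$ centered at $\bar\theta$ and an integrable $M=M(Z)$ such that
$\|g(Z;\theta)-g(Z;\theta')\|\le M\|\theta-\theta'\|$ for all $\theta,\theta'\in B$.
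\end{condition}

Part (i) is equivalent to the finite variances needed for their uses of the central limit theorem. Part (ii) is the usual domination behind their bound on $R_n$, and any other condition that yields that bound can replace it in Theorem \ref{thm}. Both parts hold, for instance, if $\Phi$ is bounded and $Y,\hat\tau_1(X),\hat\tau_2(X)$ have finite fourth moments. Appendix \ref{app:cond} verifies these statements and shows that part (ii) cannot simply be deleted.

\begin{theorem}[\citealp{Guo}, Theorem 1]\label{thm}
In the setting of Section \ref{sec:est}, let Assumption \ref{as} and Condition \ref{cond} hold. Suppose that $e_{\bar\gamma}=e(X)$ and $\check\theta-\bar\theta=o_\P(n^{-1/4})$. Then
\[
\sqrt n\,(\check\delta-\delta)\xrightarrow{d}\mathcal N(0,\sigma^2),\qquad \sigma^2={\rm Var}\{\varphi(Z;\bar\theta)\}.
\]
\end{theorem}

The proof is in Appendix \ref{app:proof}. It allows misspecified outcome models and arbitrary dependence of $\check\theta$ on the test sample, and it does not require $\check\theta$ to solve any sample equation. Table \ref{tab} compares it with the original. The appendix of \citet{Guo} also lets the propensity score depend on a subvector $\Phi_1$ of $\Phi$. For that version, put $\Phi_1$ in $e_\gamma$, in $w_\gamma$ and in the last factor of $g$. Eqs.~\eqref{eq:normal}--\eqref{eq:unb} still hold, and the proof is unchanged.

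\begin{table}[ht]
\centering
\caption{Work done in the two proofs. The original also computes the mean under correct outcome models. The theorem does not need that case, so it is not counted.}
\label{tab}
\medskip
\begin{tabular}{lcc}
\toprule
 & \citet{Guo} & This article\\
\midrule
Analytic tool & Taylor expansion in $(\gamma,\beta_0,\beta_1)$ & Mean value theorem in $\gamma$\\
Gradients computed & 3 & 1\\
Gradient means checked & 3 & 1\\
Conditional expectations & 3 & 1\\
\bottomrule
\end{tabular}
\end{table}

The rate of $\check\beta$ serves only to make the slope $2\P_ng$ small. At the fitted values this slope can be read off the training loss, because
$2\P_ng=-(\nabla_{\beta_0}+\nabla_{\beta_1})\mathcal L_{\rm wls}$. This leads to the following complement.

\begin{proposition}\label{prop}
Let Assumption \ref{as} and Condition \ref{cond} hold. Suppose that $e_{\bar\gamma}=e(X)$, $\check\gamma-\bar\gamma=o_\P(n^{-1/4})$ and $\check\beta-\bar\beta=o_\P(1)$. If
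\[
\P_ng(Z;\check\theta)=O_\P(n^{-1/4}),
\]
then the conclusion of Theorem \ref{thm} holds. In particular, it holds if $\check\beta$ is a stationary point of $\mathcal L_{\rm wls}(\,\cdot\,;\check\gamma)$.
\end{proposition}

For the weighted least squares fit, then, no rate for $\check\beta$ has to be assumed or derived. Eq.~\eqref{eq:normal} is not used either, and the optimization may stop once its gradient is of order $n^{-1/4}$, provided that $\check\beta$ is consistent for $\bar\beta$.

\section{Conclusion}

The asymptotic normality of the relative error estimator rests on two identities. The derivative of the score in the propensity coefficients gives the outcome normal equations, and the true propensity score makes the score unbiased for all outcome coefficients. Using them in this order removes the joint expansion and the separate balance calculations. Like the original proof, ours treats the representation as fixed. This includes, by conditioning, a network trained on independent data. A representation learned from the test sample would need further assumptions and is covered by neither proof.

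\appendix

\section{Notation Summary}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$D$, $Q$ & $\hat\tau_1(X)-\hat\tau_2(X)$ and $\hat\tau_1^2(X)-\hat\tau_2^2(X)$\\
$S$, $w_\gamma$, $r_\beta$ & Treatment sign, odds weight, and residual in the observed arm\\
$\check\theta$, $\bar\theta$ & Fitted value of $(\gamma,\beta_0,\beta_1)$ and its probability limit\\
$\varphi$, $F_n$ & Score in Eq.~\eqref{eq:phi} and its sample average\\
$g$, $G_n$ & Function $Dw_\gamma r_\beta\Phi$ in Eq.~\eqref{eq:normal} and its sample average\\
\bottomrule
\end{tabular}
\end{center}

\section{Proof of Theorem \ref{thm}}\label{app:proof}

\begin{proof}
Write $F_n(\theta)=\P_n\varphi(Z;\theta)$ and $G_n(\theta)=\P_ng(Z;\theta)$.

\emph{Step 1: replacing $\check\gamma$.} By Eq.~\eqref{eq:grad} and the mean value theorem, for some $\gamma^*$ on the segment from $\bar\gamma$ to $\check\gamma$,
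\begin{equation}\label{eq:mvt}
\check\delta-F_n(\bar\gamma,\check\beta)=2(\check\gamma-\bar\gamma)^\top G_n(\gamma^*,\check\beta).
\end{equation}
The point $(\gamma^*,\check\beta)$ is no farther from $\bar\theta$ than $\check\theta$ is. On the event $\check\theta\in B$, whose probability tends to one, Condition \ref{cond}(ii) gives
\[
\|G_n(\gamma^*,\check\beta)\|\le\|G_n(\bar\theta)\|+(\P_nM)\,\|\check\theta-\bar\theta\|
=O_\P(n^{-1/2})+O_\P(1)\,o_\P(n^{-1/4}).
\]
The first term is bounded by Eq.~\eqref{eq:normal} and Chebyshev's inequality, and $\P_nM$ by Markov's inequality. Hence Eq.~\eqref{eq:mvt} is $o_\P(n^{-1/2})$.

\emph{Step 2: replacing $\check\beta$.} Let $U_n(\beta)=\sqrt n\{F_n(\bar\gamma,\beta)-\delta\}$. For each fixed $\beta$, Eq.~\eqref{eq:unb} shows that $\varphi(Z;\bar\gamma,\beta)$ has mean $\delta$. By the central limit theorem, $U_n(\beta)=O_\P(1)$ for each $\beta$, and $U_n(\bar\beta)\xrightarrow{d}\mathcal N(0,\sigma^2)$. Since $U_n$ is affine, with $u_1,\dots,u_{2m}$ the standard basis of $\mathbb R^{2m}$ we have
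\[
U_n(\check\beta)-U_n(\bar\beta)=\sum_{j=1}^{2m}u_j^\top(\check\beta-\bar\beta)\,\{U_n(\bar\beta+u_j)-U_n(\bar\beta)\}=o_\P(1).
\]
The two steps give $\sqrt n(\check\delta-\delta)=U_n(\bar\beta)+o_\P(1)$, and Slutsky's lemma completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}

\begin{proof}
In Step 1, compare $(\gamma^*,\check\beta)$ with $\check\theta$ instead of $\bar\theta$. On the event $\check\theta\in B$,
\[
\|G_n(\gamma^*,\check\beta)\|\le\|G_n(\check\theta)\|+(\P_nM)\,\|\check\gamma-\bar\gamma\|=O_\P(n^{-1/4}),
\]
so Eq.~\eqref{eq:mvt} is again $o_\P(n^{-1/2})$. Step 2 uses no rate. Finally, a stationary point of $\mathcal L_{\rm wls}(\,\cdot\,;\check\gamma)$ has $G_n(\check\theta)=0$.
\end{proof}

\section{Details on Condition \ref{cond}}\label{app:cond}

The proofs above do not depend on this appendix.

\medskip\noindent
{\bf Relation to the Original Proof.} The score is affine in $\beta$ and satisfies Eq.~\eqref{eq:grad}. Part (i) therefore says exactly that $\varphi$, $\nabla_\gamma\varphi$, $\nabla_{\beta_0}\varphi$ and $\nabla_{\beta_1}\varphi$ are square integrable at $\bar\theta$. These are the four quantities to which \citet{Guo} apply the central limit theorem. For the same reasons, the nonzero second derivatives of $\varphi$ are first derivatives of $2g$. Part (ii) therefore says exactly that the Hessian of $\varphi$ has an integrable envelope near $\bar\theta$.

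Alternatively, one may take their bound $R_n=O_\P(\|\check\theta-\bar\theta\|^2)$ as given. Since $F_n(\bar\gamma,\cdot)$ is affine, the left side of Eq.~\eqref{eq:mvt} equals $2(\check\gamma-\bar\gamma)^\top G_n(\bar\theta)+R_n$. The conclusion of Step 1 then holds without part (ii), and Step 2 never uses that part. Thus we lose no case in which the original argument is valid.

\medskip\noindent
{\bf Sufficient Moments.} The Jacobian of $g$ has operator norm at most $|D|w_\gamma(1+|r_\beta|)\|\Phi\|^2$. On the ball of radius $\varepsilon$ about $\bar\theta$, each of $w_\gamma$ and $1+|r_\beta|$ is at most $\exp(\varepsilon\|\Phi\|)$ times its value at $\bar\theta$. Part (ii) thus holds whenever
\[
M=|D|\,w_{\bar\gamma}\,(1+|r_{\bar\beta}|)\,\|\Phi\|^2\exp(2\varepsilon\|\Phi\|)
\]
is integrable for some $\varepsilon>0$. If $\Phi$ is bounded, then $M$, $\|g(Z;\bar\theta)\|$ and each $|\varphi(Z;\bar\gamma,\beta)|$ are at most a constant times $|Q|+|D|(1+|Y|)$. This is square integrable when $Y$, $\hat\tau_1(X)$ and $\hat\tau_2(X)$ have finite fourth moments.

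\begin{example}[Rates and finite variances do not suffice]
Let $X$, $A$ and $Y=Y(0)=Y(1)$ be independent. Take $\P(X>x)=x^{-3}$ for $x\ge1$, $\P(A=1)=1/2$, and $Y$ uniform on $\{-1,1\}$. Let $\Phi=X$ and $\hat\tau_1=-\hat\tau_2=1/2$, so that $D=1$, $Q=0$ and $\delta=0$. The propensity score model is correct with $\bar\gamma=0$, and the expected loss is minimized at $\bar\beta=0$. Condition \ref{cond}(i) holds because $\E[X^2]=3$.

The sequences $\check\gamma=n^{-0.3}$ and $\check\beta=0$ satisfy the rate assumption, and they give
\[
\check\delta=-\frac2n\sum_{i=1}^nS_iY_i\{1+\exp(-S_iX_in^{-0.3})\}.
\]
With probability $1-(1-n^{-0.96}/2)^n\to1$, some control has $X_i>n^{0.32}$. Changing the sign of the outcome of the first such control moves $\check\delta$ by at least $4\exp(n^{0.02})/n$. Given all other variables, the two signs are equally likely. Hence
\[
\P\{|\check\delta|\ge2\exp(n^{0.02})/n\}\ge1/2-o(1),
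\]
and $\check\delta$ is not even consistent.
\end{example}

\end{document}
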